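# THE COMPLEXITY OF DICTIONARY UPDATE WITH FEW EXTRA ATOMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionary update asks for a factorization $Y=DX$ in which the sparsity pattern of $X$ is prescribed. Yu, Dai, Cvetkovic and Zhu showed that this bilinear problem becomes linear when the dictionary is complete. We ask how many extra atoms this tractability survives. Let $Y$ be rational of rank $m$, let $D$ have $m+r$ atoms, and let each sample use at most $k$ of them. For fixed $r$ and $k$, exact solvability is decidable in randomized polynomial time if $r=0$ or $k\le2$. For $k\ge3$, it is NP-complete if $r=1$, and complete for the existential theory of the reals if $r\ge2$. With $r=2$ and $k=3$, every real algebraic set defined over the rationals occurs as a solution set, up to scaling. Assumptions on the dictionary restore tractability. With full spark and one extra atom, the problem is again a linear system. If some solution has spark at least $s\ge4kr$, a solution can be found in randomized time $N^{O(r^2km/s)}$, where $N$ is the input length. Finally, the noisy problem is NP-hard to approximate even for square dictionaries, on ill-conditioned data.

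***Index Terms***— Bilinear inverse problem, dictionary update, over-complete dictionary, spark, computational complexity

## 1. INTRODUCTION

Dictionary learning looks for a dictionary $D\in\mathbb R^{m\times l}$ and a sparse matrix $X\in\mathbb R^{l\times n}$ whose product explains the training samples $Y$. Two sub-problems are usually alternated. Sparse coding selects the atoms used by each sample. Dictionary update keeps this selection, the sparsity pattern, and fits $D$ together with the permitted coefficients. K-SVD [1] and SimCO [2] treat the second sub-problem iteratively.

Yu et al. [3, 4] observed that, for invertible $D$, the substitution $H=D^{-1}$ turns $Y=DX$ into the linear equation $HY=X$. An over-complete dictionary has no left inverse, so they split it into blocks and update these in turn. This leaves open whether the loss of linearity is a defect of the substitution or a property of the problem. We therefore ask what happens when atoms are added to a complete dictionary one at a time.

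Earlier work does not settle this question. Tillmann [5] proved that dictionary learning is NP-hard when the pattern is unknown. Le, Riccietti and Gribonval [6] proved NP-hardness of noisy factorization with supports prescribed on both factors, starting from noisy rank-one matrix completion [7]. Sitharam, Tarifi and Wang [8] studied the exact update problem under the name fitted dictionary learning, with a focus on generic solvability and local uniqueness. Rank-$r$ matrix completion embeds in dictionary update with $r$ extra atoms: fix $m$ atoms to be the coordinate vectors, and let them absorb the missing entries. Known hardness results for completion [9, 10] therefore transfer. However, the resulting sparsity grows with the number of missing entries. The embedding also says nothing about one extra atom, since exact rank-one completion is easy.

The contributions of this paper are as follows. 1) We classify exact dictionary update for every fixed number of extra atoms and every fixed sparsity. Hardness begins at one extra atom and sparsity three. 2) For full-spark dictionaries with one extra atom, we recover a linear formulation by centering the columns of $X$. With two extra atoms, the problem is universal for real algebraic sets. 3) For fixed $k$ and $r$, we give a randomized polynomial-time algorithm that works for every pattern, provided some solution has spark proportional to $m$. For $r=2$, its exponential dependence on $km/s$ is unavoidable under the randomized exponential time hypothesis. 4) We show that noisy update of a square dictionary is NP-hard to approximate in the worst case.

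We borrow several general ideas. The passage to kernels is Gale duality. Encoding arithmetic by incidences goes back to von Staudt and Mnëv [11]. Reducing a factorization problem to few real variables follows Arora et al. [12]. Our argument for $k=2$ uses closure under medians, a device from constraint satisfaction [13].

## 2. THE UPDATE PROBLEM AND ITS CLASSIFICATION

The input is a matrix $Y\in\mathbb Q^{m\times n}$ of rank $m$ and a pattern $\Omega\subset[l]\times[n]$, given as a binary matrix. The rank assumption loses nothing, since one may project onto the span of the samples. The problem is

$$
\text{find real } D,X\quad\text{s.t.}\quad Y=DX,\quad \mathcal P_{\Omega^c}(X)=0. \tag{1}
$$

Here $\mathcal P_{\Omega^c}$ extracts the entries outside $\Omega$. As in [3], entries inside $\Omega$ may vanish. We write $l=m+r$, and assume that each column of $\Omega$ has at most $k$ elements. The solutions $(D,X)$ and $(D\Sigma,\Sigma^{-1}X)$, with $\Sigma$ diagonal and invertible, are equal *up to scaling*.

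The *spark* of $D$ is the least number of linearly dependent columns, and *full spark* means spark $m+1$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations. It contains NP [10].

**Theorem 1** (Classification). *For fixed $r\ge0$ and $k\ge1$, deciding whether (1) has a solution has the following complexity.*

| | $r=0$ | $r=1$ | $r\ge2$ |
|---|---|---|---|
| $k\le2$ | P | RP | RP |
| $k\ge3$ | P | NP-complete | $\exists\mathbb R$-complete |

*The entries P and RP (randomized polynomial time) assert membership.*

Membership in $\exists\mathbb R$ is immediate. The other upper bounds are proved in Section 3, and the lower bounds in Section 4.

Let $\Omega_i$ be the set of samples allowed to use atom $i$, and let $\Omega_B=\bigcup_{i\in B}\Omega_i$. Fix a set $J$ of $m$ samples for which $Y_J$ is invertible, and put $p=n-m$. Let $G\in\mathbb Q^{n\times p}$ satisfy $YG=0$, with its rows outside $J$ forming the identity matrix. We call the $j$-th row $g_j$ of $G$ the *label* of sample $j$. The row space of $Y$ is $\{x:xG=0\}$. Throughout, $L$ denotes the row space of $XG$.

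**Lemma 1** (Two Descriptions of a Solution).

*(a) A matrix $X$ supported in $\Omega$ is part of a solution if and only if its row space contains that of $Y$. In that case its row space is $\{x:xG\in L\}$, and $\operatorname{rank}X=m+\dim L$. In particular, $\dim L\le r$.*

*(b) The solutions are obtained exactly from the matrices $H\in\mathbb R^{l\times m}$, $Z\in\mathbb R^{l\times r}$ and $\Gamma\in\mathbb R^{r\times n}$ with*

$$
X=HY+Z\Gamma,\qquad \mathcal P_{\Omega^c}(X)=0,\qquad \det[H\ \ Z]\ne0, \tag{2}
$$

*by taking $D$ to be the first $m$ rows of $[H\ \ Z]^{-1}$. For a given solution, $Z$ may be any basis of $\ker D$. Moreover, $\Gamma$ may be taken to vanish on $J$, in which case $XG=Z\Gamma_{J^c}$.*

*Proof.* Part (a) holds because the kernel of $x\mapsto xG$ is the row space of $Y$. For (b), a solution has $\operatorname{rank}D=m$, and $H=X_JY_J^{-1}$ satisfies $DH=I$. Hence $[H\ \ Z]$ is invertible. Also $D(X-HY)=0$, so $X-HY=Z\Gamma$, and this matrix vanishes on $J$. Conversely, (2) gives $DH=I$ and $DZ=0$, so $DX=Y$. ∎

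The equations in (2) become linear once either $Z$ or $\Gamma$ is known. Our algorithms exploit these two possibilities.

## 3. TRACTABLE DICTIONARY UPDATE

### 3.1. At Most One Extra Atom

For $r=0$, the rows of $X$ must form a basis of the row space of $Y$. As in [3], row $i$ ranges over the subspace of vectors in that row space that vanish outside $\Omega_i$. Compute a basis of each of these subspaces. By multilinearity of the determinant, it suffices to choose row $i$ among the vectors of the $i$-th basis. This is an intersection of a linear matroid with a partition matroid, which is solvable in polynomial time [14].

For $r=1$, scaling the atoms makes $Z$ a vector of zeros and ones. For each such $Z$, the equations in (2) define a rational linear space, on which the determinant is a polynomial of degree at most $m$. If this polynomial is nonzero, it is nonzero at a point with coordinates in $\{0,\dots,m\}$ in a rational basis. Thus a solvable instance has a rational solution of polynomial length, and the problem is in NP.

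For full-spark dictionaries, $Z$ need not be guessed. Let $\Pi=I-\mathbf 1\mathbf 1^T/l$ be the centering matrix.

**Theorem 2** (Linear Update with One Extra Atom). *Let $r=1$, with $k$ arbitrary. Let $\mathcal K$ be the linear space of pairs $(H,X)$ satisfying*

$$
HY=\Pi X,\qquad \mathcal P_{\Omega^c}(X)=0. \tag{3}
$$

*Up to scaling, the full-spark solutions of (1) are exactly the pairs $(H^\dagger,X)$ with $(H,X)\in\mathcal K$ and $\operatorname{rank}H=m$. If one exists, almost every element of $\mathcal K$ gives one. It is then the only full-spark solution up to scaling if and only if $\dim\mathcal K=1$.*

*Proof.* The kernel of a full-spark $D$ is spanned by a vector without zero entries. Scale the atoms so that $D\mathbf 1=0$. This fixes the scaling up to a common factor. Then $D^\dagger D=\Pi$, so $H=D^\dagger$ satisfies (3).

Conversely, (3) gives $\mathbf 1^THY=0$, hence $\mathbf 1^TH=0$. If $H$ has rank $m$, then $H^\dagger H=I$ and $H^\dagger\Pi=H^\dagger$. Thus $Y=H^\dagger X$, and $\ker H^\dagger$ is spanned by $\mathbf 1$, so $H^\dagger$ has full spark.

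Rank $m$ is the non-vanishing of some minor, so it holds almost everywhere on $\mathcal K$ if it holds anywhere. Finally, two elements of rank $m$ give solutions equal up to scaling exactly when they are proportional. ∎

### 3.2. Large Spark or Sparsity Two

For $r\ge2$, scaling leaves continuous parameters in $Z$, and their number grows with $m$. Nevertheless, sparsity can confine $\Gamma$ to a small space that is computable from the input.

**Theorem 3** (Update with Several Extra Atoms). *Let $r\ge1$. There are randomized algorithms that output only correct solutions of (1), with real algebraic entries, and have the following guarantees.*

*(a) Given $s\ge4kr$, if a solution of spark at least $s$ exists, then a solution is found with probability at least $1/2$ in time $N^{O(r^2km/s)}$.*

*(b) If $k\le2$ and a solution exists, then one is found with probability at least $1/2$ in time $N^{O(r^3)}$.*

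Almost every dictionary has full spark. For these dictionaries, and $m+1\ge4kr$, part (a) runs in time $N^{O(r^2k)}$ whatever the pattern and the coefficients are.

We use the following result [15, Ch. 13]. Consider a system of equations and inequations in $d\ge1$ real variables, with rational coefficients, whose number and degrees are at most $M$ and whose coefficient lengths are at most $M^{O(d)}$. It can be decided, and a real algebraic solution found, in time $M^{O(d)}$.

**Lemma 2** (Few Parameters). *Split $Z=[Z'\ \ Z'']$, and split the rows of $\Gamma$ accordingly into $\Gamma'$ and $\Gamma''$. Suppose that $\Gamma'$ and $Z''$ are given linear functions of $\vartheta\in\mathbb R^d$, $d\ge1$, with rational coefficients of polynomial length. If (2) has a solution of this form, one can be found with probability at least $1/2$ in time $N^{O(d)}$.*

*Proof.* Put $v=(H,Z',\Gamma'')$. Then (2) reads $A(\vartheta)v=0$ and $\Delta(\vartheta,v)\ne0$, where $\Delta$ has degree at most $l$ in $v$. Let $P_\nu(\vartheta)$ be the coefficient of $\lambda^{\nu-1}$ in $\operatorname{adj}(\lambda I+A^TA)$. If $A(\vartheta)$ has nullity $\nu\ge1$, diagonalizing $A^TA$ shows that $P_\nu(\vartheta)$ is a positive multiple of the orthogonal projector onto $\ker A(\vartheta)$.

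Draw $\omega$ with independent entries uniform in $[2l]$. For each $\nu$, solve for $\vartheta$ the system

$$
A(\vartheta)P_\nu(\vartheta)\omega=0,\qquad \Delta\big(\vartheta,P_\nu(\vartheta)\omega\big)\ne0.
$$

Its polynomials have degree $N^{O(1)}$ and can be computed by interpolation in time $N^{O(d)}$. Every solution of this system gives a solution of (2).

Now let $(\vartheta_0,v_0)$ satisfy (2), and let $\nu$ be the nullity of $A(\vartheta_0)$. At $\vartheta_0$ the equations hold for all $\omega$. The last expression is a nonzero polynomial in $\omega$ of degree at most $l$. By the Schwartz–Zippel lemma, it is nonzero with probability at least $1/2$. ∎

For a set $B$ of atoms, let $U_B=\operatorname{span}\{g_j:j\in\Omega_B\}$. This space depends only on the input, and it contains the rows of $XG$ indexed by $B$.

*Proof of Theorem 3(a).* Take a solution of spark at least $s$, written as in Lemma 1(b). Deleting fewer than $s$ rows from $Z$ leaves rank $r$, since otherwise $\ker D$ would contain a nonzero vector with fewer than $s$ nonzero entries.

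Call atom $i$ *light* if $|\Omega_i\cap J|\le2km/s$. Since $\sum_i|\Omega_i\cap J|\le km$, fewer than $s/2$ atoms are not light. As $2kr\le s/2$, we can greedily choose disjoint sets $B_1,\dots,B_{2k}$ of $r$ light atoms, each indexing an invertible submatrix of $Z$. From $XG=Z\Gamma_{J^c}$, the rows of $\Gamma_{J^c}$ lie in

$$
U=U_{B_1}\cap\dots\cap U_{B_{2k}}.
$$

We claim that $\dim U\le4rkm/s$. Choose a set $F\subset J^c$ of coordinates onto which $U$ projects isomorphically. Each sample belongs to at most $k$ of the sets $\Omega_{B_t}$. Hence some $t$ has $|F\setminus\Omega_{B_t}|\ge|F|/2$.

Project onto the coordinates $F\setminus\Omega_{B_t}$. The image of $U$, and therefore of $U_{B_t}$, is the whole coordinate space. The labels $g_j$ with $j\in\Omega_{B_t}\setminus J$ are unit vectors that project to zero. It follows that

$$
\tfrac12\dim U\le|\Omega_{B_t}\cap J|\le 2rkm/s .
$$

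The algorithm tries all of the at most $l^{2kr}$ choices of the sets $B_t$, and discards those for which $U$ is too large. For the others it applies Lemma 2 with $Z''$ empty and the rows of $\Gamma_{J^c}$ ranging over $U$. This uses at most $4r^2km/s$ parameters. Since $s\le m+1$, the enumeration fits within the stated time. ∎

For $k\le2$, a similar dimension bound holds without any assumption on the spark.

**Lemma 3** (Three Disjoint Sets). *Suppose that $k\le2$ and that (1) is solvable. If $B_1,B_2,B_3$ are disjoint sets of at most $r$ atoms each, then $U=U_{B_1}\cap U_{B_2}\cap U_{B_3}$ has dimension at most $7r$.*

*Proof.* Fix a solution and put $B=B_1\cup B_2\cup B_3$. For $u\in U$, choose row vectors $f_t$ supported in $\Omega_{B_t}$ with $f_tG=u$. Their differences lie in the row space of $Y$, so

$$
f_1-f_2=aX,\qquad f_1-f_3=bX
$$

for some $a,b\in\mathbb R^l$. All these choices can be made linear in $u$. Requiring $a$ and $b$ to vanish on $B$ imposes at most $6r$ linear conditions. Since $\dim L\le r$, it suffices to show that these conditions imply $u\in L$.

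Let $c=\operatorname{med}(0,a,b)$ be the entrywise median. It vanishes on $B$. We check that $cX=f_1$ at each sample $j$, using that the median commutes with multiplication by any real number.

Suppose first that $j$ may use two atoms $i,i'$ outside $B$. Then every $f_{tj}$ is zero. Hence $a_iX_{ij}=-a_{i'}X_{i'j}$, and the same relation holds for $b$. It therefore holds for $c$, and $(cX)_j=0=f_{1j}$.

Otherwise $j$ may use at most one atom outside $B$, and

$$
(cX)_j=\operatorname{med}\big(0,(aX)_j,(bX)_j\big)=f_{1j}-\operatorname{med}(f_{1j},f_{2j},f_{3j}).
$$

If $j$ lies in at most one set $\Omega_{B_t}$, the last median is zero. If it lies in two, it uses no atom outside $B$. Then the three numbers $f_{tj}$ are equal and one of them is zero, so the median again vanishes.

Thus $f_1=cX$ and $u=cXG\in L$. ∎

*Proof of Theorem 3(b).* Among the rows of $Z$, choose a basis $B_1$, then a basis $B_2$ of the remaining rows, and then a basis $B_3$ of those that still remain. If $|B_3|<|B_1|$, discard $B_1\cup B_2$ and start again. Each restart lowers the rank. The process therefore ends after discarding a set $T$ of at most $r(r+1)$ rows. The other rows have some rank $r'\ge0$ and contain three disjoint bases $B_1,B_2,B_3$.

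Change the basis of $\ker D$ so that $Z=[Z'\ \ Z'']$, where $Z''$ has $r-r'$ columns and vanishes outside $T$. Each $Z'_{B_t}$ is invertible, and $(XG)_{B_t}=Z'_{B_t}\Gamma'_{J^c}$. Hence the rows of $\Gamma'_{J^c}$ lie in the space $U$ of Lemma 3.

The algorithm tries all $l^{O(r^2)}$ choices of $T,B_1,B_2,B_3$, keeps those with $\dim U\le7r$, and applies Lemma 2. The matrices $\Gamma'$ and $Z''$ together have $O(r^3)$ parameters. ∎

## 4. INTRACTABLE DICTIONARY UPDATE

### 4.1. Encoding Incidences at Sparsity Three

By Lemma 1(a), a solution determines a subspace $L\subset\mathbb R^p$ of dimension at most $r$. We now force $L$ to meet prescribed subspaces, while keeping $k=3$ and $r$ fixed.

Number the coordinates of $\mathbb R^p$ from $0$, and call a vector *normalized* if its coordinate $0$ equals $1$. The data of the construction are a partition of the coordinates into nonempty sets $P_1,\dots,P_r$, and a list of rational subspaces $W\subset\mathbb R^p$, each containing a normalized vector.

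In each $W$, choose a rational basis consisting of one normalized vector, its *pivot*, and vectors whose coordinate $0$ vanishes. Call all these basis vectors *generators*, counting them separately for different subspaces. Assign them to layers $1,2,\dots$ so that generators in one layer have disjoint supports. One layer per generator always suffices.

*Samples.* For each layer $t$, including an additional layer $0$, and each coordinate $a$, there is a *copy sample* $(t,a)$ with label $e_a$. For each generator there is a sample with that generator as its label. Let $J$ consist of all samples outside layer $0$. With $\delta_j$ denoting the unit row vectors of $\mathbb R^n$, the rows of $Y$ are indexed by $J$ and given by

$$
\rho_{(t,a)}=\delta_{(t,a)}-\delta_{(t-1,a)},\qquad
\rho_j=\delta_j-\sum_a(g_j)_a\,\delta_{(t,a)} .
$$

The second formula applies to a generator $j$ in layer $t$. Order $J$ by listing the copy samples layer by layer, then the non-pivot generators, then the pivots. Then $Y_J$ is triangular with unit diagonal, and $YG=0$.

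*Atoms.* There are three kinds.

- Each non-pivot $j\in J$ has a *wire atom*, whose row of $\Omega$ is the support of $\rho_j$.
- Each subspace $W$ has a *test atom*, whose row consists of the generators of $W$.
- Each $P_b$ has a *base atom*, whose row consists of the samples $(0,a)$ with $a\in P_b$.

There are $m$ wire and test atoms, so $l=m+r$. A copy sample outside layer $0$ uses at most two wires of copy samples and one wire of a generator. Every other sample uses at most two atoms. Thus $k\le3$.

**Lemma 4** (Incidences).

*(a) In every solution, the wire and test rows of $X$ are linearly independent, and $L$ contains a normalized vector of every $W$. If $\dim L=r$, then $X$ has rank $l$, and $L$ is spanned by nonzero vectors supported in $P_1,\dots,P_r$, respectively.*

*(b) Conversely, suppose that a subspace is spanned by $r$ such vectors and contains a normalized vector of every $W$. Then it is the space $L$ of a solution.*

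*Proof.* (a) The base rows vanish on $J$, and $Y_J=DX_J$ has rank $m$. Hence the other $m$ rows form an invertible matrix on $J$. A pivot column has only one permitted entry, which lies in a test row $x$ and must be nonzero. So $xG\in L\cap W$ has nonzero coordinate $0$.

If $\dim L=r$, then $\operatorname{rank}X=l$ by Lemma 1(a). The base rows are then nonzero, and their images under $G$ are the required vectors.

(b) Use the given spanning vectors as base rows, and the vectors $\rho_j$ as wire rows. As the test row of $W$, use the coefficients of its normalized vector in the generators. On $J$, the wire and test rows form a triangular matrix with unit diagonal. Thus $X$ has rank $l$. Its rows lie in the $l$-dimensional space $\{x:xG\in L\}$, so they span it, and Lemma 1(a) applies. ∎

### 4.2. One Extra Atom

**Theorem 4** (NP-Hardness). *Deciding (1) is NP-hard for $r=1$ and $k=3$.*

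*Proof.* Positive one-in-three satisfiability is NP-complete [16]. It asks for $w\in\{0,1\}^{q+1}$ with $w_0=1$ that satisfies given equations $w_a+w_b+w_c=w_0$. Let $\mathcal A$ be the real solution space of these equations. We may assume that it contains a normalized vector, since otherwise the answer is no.

Apply the construction with $p=q+1$ and $r=1$ to $\mathcal A$ and to the pairs of subspaces

$$
W_a=\{w:w_a=0\},\qquad W_a'=\{w:w_a=w_0\},\qquad a\in[q].
$$

Modify each pair as follows. Let $j,j'$ be its pivots. Add to $J$ a new sample $o$ with label $0$, and add the row $\delta_o$ to $Y$. Allow both test atoms of the pair to be used by $o$. Add one new atom, whose row of $\Omega$ is the union of the supports of $\rho_j$ and $\rho_{j'}$.

Each modification raises both $m$ and $l$ by one. It also preserves $k\le3$, because generators in a layer have disjoint supports.

Suppose that a solution exists. As in Lemma 4(a), the $m$ rows other than the base row are independent, and $L$ is spanned by a normalized $w\in\mathcal A$. The two test rows of a pair cannot both be multiples of $\delta_o$. One of them therefore has a nonzero image under $G$, which gives $w\in W_a$ or $w\in W_a'$. Hence $w_a\in\{0,1\}$ for all $a$.

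Conversely, let $w$ be a satisfying assignment, and follow Lemma 4(b) with $L=\mathbb Rw$. If $w\in W_a$, choose the test row of $W_a$ as before. Take $\delta_o$ as the test row of $W_a'$, and $\rho_{j'}$ as the new row. The case $w\in W_a'$ is symmetric. The triangular structure persists, so this gives a solution. ∎

### 4.3. Two Extra Atoms

**Theorem 5** (Universality). *Let $\mathcal Z$ be the real solution set of a system of polynomial equations with rational coefficients. In polynomial time one can construct an instance of (1), with $r=2$ and $k=3$, whose solutions up to scaling are in bijection with the points $\xi\in\mathcal Z$. After scaling, the entries of $X$ are polynomials in $\xi$ with rational coefficients, and one row contains $(1,\xi)$.*

*Proof.* Introduce variables for intermediate results, each a polynomial in the original variables. This brings the system into the following form. Its variables are $\xi_1,\dots,\xi_q$. It has affine equations, including $\xi_1=1$, and product equations $\xi_a=\xi_b\xi_c$ with distinct indices. If the affine equations are inconsistent, output a fixed unsolvable instance. Otherwise, homogenize them with a coordinate $w_0$, and let $\mathcal A\subset\mathbb R^{q+1}$ be their solution space.

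Take $p=2(q+1)$ and write vectors as $(w,w')$. The two halves are $P_1$ and $P_2$, and coordinate $0$ is $w_0$. Fix any $h\ge1$, and apply the construction to

$$
\begin{aligned}
W^{1}&=\{(w,w):w\in\mathcal A\},\\
W^{\tau}&=\{(w,\tau w):w\in\mathbb R^{q+1}\},&&\tau=2,\dots,h+1,\\
W^{abc}&=\{(w,w'):w'_0=w_b,\ w'_c=w_a\},&&\text{for each equation }\xi_a=\xi_b\xi_c .
\end{aligned}
$$

For $\tau\ge2$, use the generators $e_i+\tau e_i'$ and put them in a single layer. For $W^{abc}$, use $e_b+e_0'$, $e_a+e_c'$, and the unit vectors of the remaining coordinates.

Consider a solution. Normalized vectors of $W^1$ and $W^2$ are independent, so $\dim L=2$. By Lemma 4(a), $L$ is spanned by one vector in each half. It also contains $(w,w)$ for some $w=(1,\xi)\in\mathcal A$. Consequently,

$$
L=\{(\alpha w,\beta w):\alpha,\beta\in\mathbb R\}. \tag{4}
$$

A normalized vector $(w,\beta w)$ belongs to $W^{abc}$ exactly when $\beta=\xi_b$ and $\xi_a=\xi_b\xi_c$. Thus $\xi$ solves the system. Conversely, Lemma 4(b) applied to (4) produces a solution from every such $\xi$, with $X$ polynomial in $\xi$.

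It remains to show that $\xi$ determines the solution up to scaling. Each listed subspace, and each half of $\mathbb R^p$, meets $L$ in a line. The map $x\mapsto xG$ is injective on the vectors allowed in a test or base row. These rows are therefore determined up to factors.

For the wire row $x$ of a sample $j$, the vector $xG\in L$ is supported within the support of $g_j$. Since $w_0=w_1=1$, every nonzero vector of $L$ is nonzero at both coordinates $0$ and $1$ of one half. No non-pivot label has such a support, so $xG=0$. The labels of the samples in the support of $\rho_j$, other than $j$, are distinct unit vectors. Hence $x$ is a multiple of $\rho_j$.

Finally, $X$ has full row rank, so it determines $D$. The first base row is proportional to $(1,\xi)$, so different points give different solutions. ∎

Theorem 5 proves $\exists\mathbb R$-hardness for $r=2$. Adding unused atoms extends it to all $r\ge2$, which completes the proof of Theorem 1.

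*Remark 1.* The equation $\xi^5=\xi+1$ has exactly one real root, and that root is not expressible by radicals. It yields a rational instance with $r=2$ whose solution is unique up to scaling, but has a coefficient ratio equal to this root. No finite sequence of rational operations, such as linear least squares solves, can produce that solution. This obstruction is unconditional. By Section 3.1, it cannot occur for $r\le1$.

The hard instances can also have dictionaries of large spark.

**Corollary 1** (Limits of Theorems 2 and 3). *Fix $\varepsilon\in(0,1)$ and $r=2$. It is $\exists\mathbb R$-hard to distinguish unsolvable instances from instances with a solution of spark at least $s$, in each of these settings:*

*(a) $k=3$ and $s\ge m^{1-\varepsilon}$;*

*(b) $k\le m^{\varepsilon}$ and $s=m+1$.*

*In neither setting can this be done in time $2^{o(km/s)}N^{O(1)}$, even with randomization, unless the randomized exponential time hypothesis fails.*

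*Proof.* (a) In the proof of Theorem 5, $XG$ has rank two and $DXG=0$. So $\ker D$ is the column space of $XG$. A nonzero vector in this space cannot vanish at two atoms whose rows of $XG$ are independent. The test rows of $W^1,\dots,W^{h+1}$ map to multiples of $(w,\tau w)$, which are pairwise independent. Hence the spark is at least $h$.

Each $W^\tau$ with $\tau\ge2$ adds $3(q+1)$ to $m$. Taking $s=h$ to be a sufficiently large polynomial in the size of the system gives $m/s=O(q)$ and $s\ge m^{1-\varepsilon}$.

(b) First replace each product equation by

$$
\sigma'=\xi_b+2\sigma,\qquad \eta=\sigma\xi_c,\qquad \eta'=\sigma'\xi_c,\qquad \xi_a=\eta'-2\eta,
$$

with four new variables. The variables $\sigma$ are free. If the system is solvable, we can therefore make all the multipliers $\sigma,\sigma'$ distinct and non-integer. The test and base rows of $XG$ are then pairwise independent.

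Next, enlarge the pattern of each wire atom to include all copy samples in its layer. The proof of Lemma 4(a) is unaffected, so an unsolvable system still gives an unsolvable instance.

In a solvable instance, add to each wire row a small generic vector of $L$, placed on those copy samples. The rank of $X$ remains $l$, and its row space is unchanged. Now all rows of $XG$ are pairwise independent. A nonzero vector of $\ker D$ has at most one zero entry, so $D$ has full spark. The sparsity is at most $2p+1=O(q)$, independently of $h$. Increasing $h$ gives $k\le m^\varepsilon$.

In both settings, $km/s=O(q)$. A 3-SAT formula with $\nu$ variables and $O(\nu)$ clauses gives a system with $q=O(\nu)$. By the sparsification lemma [17], the hypothesis excludes time $2^{o(\nu)}$ for these formulas. ∎

### 4.4. Noisy Update of a Complete Dictionary

For data that admit no exact factorization, [3] uses a total least squares iteration without a guarantee of global optimality. Our last result explains why a worst-case guarantee should not be expected from an efficient method.

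**Theorem 6** (Inapproximability for Square Dictionaries). *For every constant $c$, it is NP-hard to approximate*

$$
\inf\big\{\|Y-DX\|_F^2:\ \mathcal P_{\Omega^c}(X)=0\big\}
$$

*within a factor $2^{n^c}$, even when $D$ is square, $Y$ has full row rank, and $k=3$.*

*Proof.* Encode positive one-in-three satisfiability as a system. Each Boolean variable has three equal copies $\xi_a,\xi_b,\xi_c$, subject to $\xi_a=\xi_b\xi_c$. Build the instance of Theorem 5, with $h=1$.

We first show that a very small residual $\eta=\|Y-DX\|_F$ implies satisfiability. Write $\lesssim$ for inequality up to a factor $2^{\operatorname{poly}(N)}$, and $\approx$ for equality up to an error $\lesssim\eta$. Matrices of rank $l$ are dense among those supported in $\Omega$, so we may assume that $X$ has rank $l$.

Write $DX=D'Q$, where $Q$ has orthonormal rows spanning the row space of $X$. For small $\eta$,

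$$
\sigma_m(D')\ge\sigma_m(Y)-\eta\gtrsim1,\qquad \|D'QG\|\le\eta\|G\|.
$$

Since $l=m+2$, the third singular value of $QG$ is $\lesssim\eta$. Thus there is a plane that lies within distance $\lesssim\eta$ of $xG$ for every unit vector $x$ in the row space of $X$.

After scaling, the base rows map to orthonormal vectors $(u,0)$ and $(0,v)$, so we may take the plane to be their span. A unit test row has $\|xG\|\gtrsim1$, because its generators are independent and have polynomial length. Hence, for each listed subspace, some unit vector $(\alpha u,\beta v)$ lies within distance $\lesssim\eta$ of it.

For $W^1$, this gives $v\approx\pm u$ and shows that $u$ approximately satisfies the linear equations. For $W^{abc}$, it gives $\alpha u_b\approx\beta v_0$ and $\alpha u_a\approx\beta v_c$. Since $\alpha^2+\beta^2=1$, we obtain $u_av_0\approx u_bv_c$, and therefore

$$
u_a(u_0-u_a)\approx0 .
$$

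Every coordinate of the unit vector $u$ is thus within $\lesssim\sqrt\eta$ of $0$ or of $u_0$. If $\eta$ is below a suitable bound $\gamma=2^{-\operatorname{poly}(N)}$, then $|u_0|\ge1/(2\sqrt{q+1})$, and rounding $u/u_0$ gives a satisfying assignment.

Now append to $Y$ two rows $\epsilon\delta_j$, for two distinct samples $j$ in layer $0$. The new matrix has rank $l$, and its dictionary is square. If the formula is satisfiable, padding an exact dictionary with two zero rows gives squared residual $2\epsilon^2$. If it is not, the first $m$ rows alone contribute at least $\gamma^2$. A rational $\epsilon$ of polynomial length makes the ratio exceed $2^{n^c}$. ∎

*Remark 2.* These data matrices are very ill-conditioned. Theorem 6 does not exclude guarantees that depend on a condition number.

## 5. CONCLUSION

The linear structure of complete dictionary update survives one extra atom when the dictionary has full spark. Without that assumption, one extra atom makes the problem NP-complete at sparsity three. Two extra atoms make it as hard as solving arbitrary real polynomial equations. For a fixed number of extra atoms, randomized polynomial time is restored by sparsity two, or by fixed sparsity together with spark proportional to the dimension. These are worst-case results, and the algorithms of Theorem 3 are not intended for practical use. We do not know whether their randomness can be removed.
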